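# The FedExP Step Size Undoes Secure Aggregation in Overparameterized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedExP` speeds up Federated Averaging (`FedAvg`) using one additional number per round, the mean squared norm of the client updates. This number can be computed by secure aggregation. We show that in overparameterized least squares it nevertheless discloses every client's objective. For almost every dataset with $n$ samples in total, a server that follows the protocol recovers all the objectives exactly after $n(n+1)/2$ rounds. An observer who sees only the global models can do the same, given enough extrapolated rounds. `FedAvg` provably does not allow this. When the global model is slightly perturbed, the server's attack needs only logarithmic precision, and its quadratic number of rounds is optimal up to logarithms. We then remove the leak. Up to scaling, exactly one scalar can replace the squared norm without revealing more than `FedAvg`. Clients can compute it during local training, and it gives a step at least as good as that of `FedExP`.

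## 1 Introduction

In Federated Learning (FL), secure aggregation lets a server average client updates without seeing any one of them (Bonawitz et al., 2017). Compatibility with this protocol is a standard requirement for new FL algorithms. It is usually established by checking that the server needs only sums.

**The Extra Scalar.** Jhunjhunwala, Wang and Joshi (2023) observed that, for overparameterized models, `FedAvg` resembles parallel projection onto the clients' solution sets. Their algorithm `FedExP` adapts the extrapolation rule of Pierra (1984) to this setting. Besides the average of the updates $\Delta_i$, it uses the average of $\|\Delta_i\|^2$. As they note, both can be securely aggregated.

Secure aggregation, however, protects the computation of a sum and says nothing about what the sum reveals. This leads to our question: *Does the number that sets the `FedExP` step size reveal anything about individual clients that `FedAvg` keeps hidden? If so, can one extrapolate without it?*

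**Our Contributions.** We answer both questions for overparameterized least squares, the basic example of the regime that motivates `FedExP`. The average update determines one matrix and the average squared norm determines a second. Overparameterization forces the generalized eigenvectors of this pair to be the eigenvectors of the individual clients. Our main results are as follows.

- An unmodified run of `FedExP` reveals every local objective to the server (Theorem 1). Hiding the aggregates does not help, because the global models also reveal the objectives (Theorem 2).
- With noise on the global model, recovery takes $\tilde O(d+n^2)$ rounds at logarithmic precision, where $d$ is the model dimension (Theorem 3). Any attack needs $\Omega(n^2)$ bits beyond everything that `FedAvg` reveals (Theorem 4).
- A different scalar removes the leak and keeps the convergence bound of `FedExP` for convex objectives with a common zero-loss minimizer (Theorem 5). It is the only leak-free choice, up to scaling (Theorem 6).

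**Related Work.** For least squares, Diana et al. (2025) recover a client's optimal model from $d+1$ of its individual messages, which secure aggregation would conceal. Attacks on the aggregate have used varying participation (Lam et al., 2021; So et al., 2021), inconsistent broadcasts (Pasquini et al., 2022), or particular architectures and data priors (Marchand et al., 2023; Kariyappa et al., 2023; Shrikanth et al., 2026). Our exact attacks use none of these. The closest threat model is that of Marchand et al., who recover and group samples from the aggregated iterates of a ReLU network. Takakura et al. (2025) add noise to make `FedExP` differentially private. We know of no earlier study of what its step size discloses.

Simultaneous diagonalization is a classical tool. It appears in Jennrich's algorithm (Harshman, 1970) and in the source separation method of Cardoso (1989), which also weights a covariance by squared norms. Wang et al. (2023) use tensor decomposition for gradient inversion. Our replacement scalar is in the spirit of the Polyak (1969) step size, whose analogue for proximal clients was studied as an optimization method by Li et al. (2024) and Anyszka et al. (2024).

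## 2 Problem Formulation and Preliminaries

There are $M\ge2$ clients. Client $i$ holds $X_i\in\mathbb R^{n_i\times d}$ and $y_i\in\mathbb R^{n_i}$, with objective and Hessian
$$F_i(w)=\tfrac12\|X_iw-y_i\|^2,\qquad H_i=X_i^\top X_i.$$
Let $F=\frac1M\sum_iF_i$, let $(X,y)$ be the stacked data, and put
$$n=\textstyle\sum_i n_i,\qquad N=n(n+1)/2.$$
In each round, every client takes $\tau\ge1$ full-batch gradient steps of fixed size $\eta_l$.

**Assumption 1 (Overparameterization).** $X$ has rank $n\le d$, and $\eta_l\|H_i\|<1$ for all $i$.

This assumption is in force unless stated otherwise. Let $V$ be the row space of $X$ and $P$ its orthogonal projector. Let $w^*=X^+y$, where $^+$ denotes the pseudoinverse. Then $F_i(w)=\frac12(w-w^*)^\top H_i(w-w^*)$.

**Client Updates.** The broadcast model $w$ minus the final local model is
$$\Delta_i(w)=A_i(w-w^*),\qquad A_i=\phi(H_i),\qquad \phi(h)=1-(1-\eta_lh)^\tau.$$
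The function $\phi$ is an increasing bijection from $[0,1/\eta_l)$ to $[0,1)$. With $A=\frac1M\sum_iA_i$ and $B=\frac1M\sum_iA_i^2$, the two aggregates are
$$\bar\Delta(w)=A(w-w^*),\qquad s(w)=\frac1M\sum_i\|\Delta_i(w)\|^2=(w-w^*)^\top B(w-w^*).\tag{1}$$

**`FedExP`.** Write $g_t=\bar\Delta(w^{(t)})$ and $s_t=s(w^{(t)})$. For a parameter $\epsilon\ge0$, the algorithm is
$$w^{(t+1)}=w^{(t)}-\eta_tg_t,\qquad \eta_t=\max\Big\{1,\frac{s_t}{2(\|g_t\|^2+\epsilon)}\Big\},\tag{2}$$
with $\eta_t=1$ if the denominator vanishes. A round *extrapolates* if $\eta_t>1$. `FedAvg` never computes $s_t$.

**Adversaries.** The *server* sees $w^{(t)}$, $g_t$ and $s_t$. An *observer*, such as any client, sees $w^{(t)}$. Both know $\eta_l$, $\tau$ and $\epsilon$.

To *recover the clients* is to output the unordered list of functions $F_1,\dots,F_M$. Apart from the clients' names, this is the most the protocol could reveal with no secure aggregation at all. For a client with one sample, it gives the features and label up to a common sign.

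## 3 Proposed Attack

### 3.1 Motivation: Two Matrices Determine the Clients

List the nonzero eigenvalues of all the $A_i$, with unit eigenvectors, as $(a_j,v_j)_{j=1}^n$. Eigenvectors belonging to the same client are taken orthonormal.

**Definition 1.** An instance is *$\gamma$-separated* if

- the smallest nonzero eigenvalue of $A$ is at least $\gamma$;
- $|a_j-a_k|\ge\gamma$ whenever $j\ne k$;
- $|\langle v_j,v_k\rangle|\ge\gamma$ whenever $v_j$ and $v_k$ belong to different clients.

It is *separated* if this holds for some $\gamma>0$.

**Lemma 1.** *The matrix $K=BA^+$ vanishes on $V^\perp$ and satisfies $Kv_j=a_jv_j$ for every $j$. For a separated instance, $K$ and $w^*$ suffice to recover the clients.*

For example, take the toy problem of Jhunjhunwala et al., with objectives $(3w_1+w_2-3)^2$ and $(w_1+w_2-3)^2$. For $\tau=1$,
$$A\propto\begin{pmatrix}10&4\\4&2\end{pmatrix},\qquad B\propto\begin{pmatrix}92&32\\32&12\end{pmatrix},\qquad K\propto\begin{pmatrix}14&-12\\4&-2\end{pmatrix}.$$
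The eigenvectors of $K$ are $(3,1)$ and $(1,1)$, the two private feature vectors.

### 3.2 Reading the Matrices off a Training Run

An adversary who follows the protocol sees (1) only along the trajectory. Put $z_t=w^{(t)}-w^{(t+1)}$ and $Q=A^+BA^+$. Then
$$Az_t=g_t-g_{t+1},\qquad g_t^\top Qg_t=s_t.\tag{3}$$
For the server, these are linear equations in $A$ and $Q$.

An observer knows only the product $z_t=\eta_tg_t$, but can split it using the symmetry of $A$. By (3), the numbers $\alpha_t=1/\eta_t$ solve the linear system
$$\langle z_k,\ \alpha_tz_t-\alpha_{t+1}z_{t+1}\rangle=\langle z_t,\ \alpha_kz_k-\alpha_{k+1}z_{k+1}\rangle,\qquad 0\le k<t\le T-2.\tag{4}$$

It remains to show that these systems are nondegenerate, although the trajectory depends on the unknown data through the nonlinear rule (2). Below, "almost every dataset" refers to Lebesgue measure on the pairs $(X,y)$ satisfying Assumption 1, for any fixed $w^{(0)}$, $\eta_l$, $\tau$ and $\epsilon$.

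**Lemma 2.** *Almost every dataset is separated and has the following properties.*

*(a) The vectors $g_0,\dots,g_{n-1}$ are a basis of $V$.*

*(b) For every set $J$ of $N$ rounds, the matrices $g_tg_t^\top$, $t\in J$, are a basis of the symmetric operators on $V$.*

*(c) For every $T\ge4$, the solutions of (4) are exactly the multiples of $(1/\eta_t)_{t<T}$.*

### 3.3 Proposed Algorithm

> **Algorithm 1: Recovering the clients**
>
> **Input:** $w^{(t)}$ and $g_t$ for $t<T$, and $s_t$ for a set $J$ of $N$ of these rounds.
>
> 1. Set $V=\operatorname{span}\{g_t\}$. Solve the first equation of (3) for $A$, with $A=0$ on $V^\perp$.
> 2. Set $w^*=A^+(Aw^{(0)}-g_0)$.
> 3. Solve $g_t^\top Qg_t=s_t$, $t\in J$, for a symmetric operator $Q$ on $V$.
> 4. Compute the eigenvalues $a_j$ and unit eigenvectors $v_j$ of $K=AQ$ on $V$.
> 5. Put distinct indices $j,k$ in the same group exactly when $v_j\perp v_k$.
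> 6. For each group $I$, output $\frac12\sum_{j\in I}\phi^{-1}(a_j)\langle v_j,w-w^*\rangle^2$.

## 4 Recovery Analysis

All proofs are in Appendix A. The first two theorems assume exact arithmetic.

**Theorem 1 (Server).** *For almost every dataset, Algorithm 1 recovers the clients from the first $N$ rounds of `FedExP`.*

**Theorem 2 (Observer).** *For almost every dataset the following holds. Let $T\ge4$, and suppose that at least $N$ of the first $T$ rounds extrapolate. If $\epsilon>0$, suppose also that at least one does not. Then $w^{(0)},\dots,w^{(T)}$ suffice to recover the clients. If $\epsilon=0$, the hypothesis holds for all sufficiently large $T$.*

Jhunjhunwala et al. use $\epsilon=0$ for regression. Theorem 2 shows that the leak persists even if all of (2) is evaluated inside an ideal secure computation.

**Finite Precision.** The systems (3) resemble Vandermonde systems, and we do not claim that they are well conditioned. Noise on the global model removes this obstacle. In the next theorem $u^{(t)}$ may be produced by any rule, for example the `FedExP` update projected onto a ball.

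**Theorem 3 (Stable recovery).** *There is an absolute constant $C$ with the following property. Consider a $\gamma$-separated instance with $\|w^*\|\le R$. Let $0<\sigma\le1\le R$, $p\in(0,1)$ and $\Lambda=2dR/(\gamma\sigma)$. Suppose the broadcast models are*
$$w^{(t)}=u^{(t)}+\sigma\xi^{(t)},\qquad \|u^{(t)}\|\le R,$$
*where $\xi^{(t)}\sim\mathcal N(0,I_d)$ is independent of $u^{(t)}$ and all earlier rounds. Suppose the server receives $g_t$ and $s_t$ with errors of norm at most $\delta\le\Lambda^{-C}$.*

*Then, given $n$, $\gamma$, $R$ and*
$$T\ge C(d+n^2)\log(\Lambda/p)$$
*rounds, a polynomial-time algorithm finds $w^*$ and the unordered list $A_1,\dots,A_M$ to within $\Lambda^C\delta$, with probability at least $1-p$.*

The separation hypothesis holds for random data.

**Proposition 1.** *Let $X$ have independent $\mathcal N(0,1/d)$ entries, with $n\le d$, and let $\eta_l=1/(54\tau)$. With probability at least $1-p-e^{-d/2}$, we have $\|X\|\le3$, Assumption 1 holds, and the instance is $(p/d)^{C}$-separated for an absolute constant $C$.*

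**What `FedAvg` Hides.** Suppose every client has $r$ samples and $S=\sum_iA_i$ has norm less than one. The latter holds whenever $\eta_l\tau\|X\|^2<1$.

Let $\mathcal F$ be the set of tuples $\Pi=(\Pi_1,\dots,\Pi_M)$ of mutually orthogonal rank-$r$ projectors with sum $P$. Each tuple defines an instance with the same $w^*$ and with
$$A_i=S^{1/2}\Pi_iS^{1/2}.\tag{5}$$
The original instance is one of these. They all share the map $\bar\Delta$, so a `FedAvg` server cannot distinguish them, whatever models it broadcasts. We score a guess $\hat\Pi\in\mathcal F$ by its overlap
$$\operatorname{ov}(\hat\Pi,\Pi)=\max_{\text{permutations }\pi}\ \frac1n\sum_i\operatorname{tr}(\hat\Pi_{\pi(i)}\Pi_i).$$
Exact recovery has overlap one.

**Theorem 4 (Lower bound).** *Draw $\Pi$ from the rotation-invariant distribution on $\mathcal F$. Suppose an adversary knows $A$ and $w^*$ and receives $m$ further bits, which may depend on $\Pi$ arbitrarily. For an absolute constant $c>0$ and every $t>0$, its guess satisfies*
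$$\Pr\big[\operatorname{ov}(\hat\Pi,\Pi)\ge 1/M+t\big]\le2^{m+1}M!\,e^{-cn^2t^2}.$$

**Proposition 2 (Sharpness).** *Suppose every client has $r\le d$ linearly independent samples.*

*(a) Let $T<(1-1/M)n^2/2$. Almost every instance satisfying Assumption 1 and $\|S\|<1$ shares its first $T$ rounds of `FedExP` with a continuum of other instances.*

*(b) Replace the rank condition of Assumption 1 by $(M-1)r>d$. Through almost every instance there is then a curve of instances along which every $F_i$ changes, while the functions $\bar\Delta$ and $s$ stay fixed.*

**Discussion.** Taking $m=0$ in Theorem 4 limits a `FedAvg` server to overlap $1/M+O(\sqrt{M\log M}/n)$, which tends to zero as $M$ grows. A `FedExP` server attains overlap one. By Proposition 2, the number of rounds in Theorem 1 is optimal within a factor $1+O(1/M)$, and the condition $n\le d$ is sharp to within one client.

If $s_t$ is rounded to $b$ bits, overlap $3/4$ requires $\Omega(n^2/b)$ rounds. For the Gaussian data of Proposition 1, with $\tau=1$ and labels from a fixed linear model, $\Pi$ is uniform given $(A,w^*)$. Theorems 3 and 4 therefore apply to the same distribution. For $d\le n^2$, recovery at logarithmic precision takes $\tilde\Theta(n^2)$ rounds.

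Theorem 4 concerns reconstruction only. `FedAvg` still reveals $V$, and secure aggregation does not in general prevent membership inference (Ngo et al., 2024).

## 5 Further Insights into the Leak

**The attack is not confined to quadratics.** Theorem 3 tolerates errors, so it applies near a common minimizer of smooth objectives.

**Corollary 1.** *Let $F_1,\dots,F_M$ be $C^3$ functions with a common minimizer $w^*$, whose Hessians at $w^*$ are those of a $\gamma$-separated instance. Suppose a server holds a model $u$ with $\|u-w^*\|\le\sigma$ and broadcasts $u+\sigma\xi^{(t)}$ for $O((d+n^2)\log(d/(\gamma p)))$ rounds. With probability at least $1-p$, it recovers the unordered list of Hessians to within $O(\sigma)$ as $\sigma\to0$. The last constant depends on the objectives.*

For a smooth network that interpolates its data under squared loss, these Hessians are the clients' Gauss–Newton matrices.

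**The leak comes from inexact projections.** The server step that minimizes the distance to $w^*$ is
$$\eta_{\rm opt}=\frac{\frac1M\sum_i\langle w-w^*,\Delta_i\rangle}{\|\bar\Delta\|^2}.$$
Its numerator equals $\bar\Delta^\top A^+\bar\Delta$, so it reveals nothing new. Since $w^*$ is unknown, `FedExP` uses $\|\Delta_i\|^2$ as a proxy for $\langle w-w^*,\Delta_i\rangle$.

For exact projections we have $A_i^2=A_i$ and the two agree. Pierra's method therefore has no such leak on affine sets. With finitely many local steps, the difference between the two is what identifies the clients.

**Clients can compute the exact numerator.** Let $w_i^{(0)}=w,\dots,w_i^{(\tau)}$ be the local iterates, and define
$$q_i=\frac12\|\Delta_i\|^2+\sum_{k=0}^{\tau-1}\Big(2\eta_lF_i(w_i^{(k)})-\frac{\eta_l^2}{2}\|\nabla F_i(w_i^{(k)})\|^2\Big).\tag{6}$$
This uses only losses and gradients at points that local training already visits. The *repaired algorithm* is (2) with $s$ replaced by $\bar q=\frac1M\sum_iq_i$. Clients remain stateless and still send one extra scalar.

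**Theorem 5 (Repair).**

*(a) Under Assumption 1, $q_i=\langle w-w^*,\Delta_i\rangle$. Everything the server sees is thus determined by $A$, $w^*$ and $w^{(0)}$, and Theorem 4 applies with $m=0$. From any model, the repaired step ends at least as close to $w^*$ as the `FedExP` step.*

*(b) Let the $F_i$ instead be any nonnegative convex $L$-smooth functions with $F_i(w^*)=0$, and let $\eta_l\le1/(6\tau L)$. The repaired algorithm satisfies*
$$F\Big(\frac{\sum_{t<T}\eta_tw^{(t)}}{\sum_{t<T}\eta_t}\Big)\le\frac{3\|w^{(0)}-w^*\|^2}{2\eta_l\tau\sum_{t<T}\eta_t}.$$

Part (b) has the form of the bound that Jhunjhunwala et al. (Theorem 1) obtain for `FedExP` when the clients share a minimizer.

**No other scalar is safe.** Fix a broadcast model $w$ and suppose every client has $r$ samples, with $Mr\le d$. A *report* is a nonnegative $C^1$ function of a client's least-squares objective that vanishes when $\Delta_i(w)=0$. Examples are $\|\Delta_i\|^2$, $\|\nabla F_i(w)\|^2$, the loss $F_i(w)$, and the decrease in loss during local training.

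**Theorem 6 (Uniqueness).** *If the average of a report over the clients is determined by $(A,w^*)$ on all instances satisfying Assumption 1, then the report is a constant multiple of $q_i$.*

## 6 Conclusion

In overparameterized least squares, the scalar that `FedExP` adds to `FedAvg` determines every client's objective, and the global models carry the same information. Replacing it by (6) removes the leak without worsening the step.

Our analysis assumes full participation, full-batch gradients and fixed local hyperparameters, and we report no experiments. Full recovery also takes many rounds. For the 600 samples in the regression experiment of Jhunjhunwala et al., $N=180{,}300$, far more rounds than they run. It remains open how much a short floating-point run reveals about a single client.

# Appendix

## A Proofs

We use three known results. Here $c$ and $C$ are positive absolute constants.

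**(F1)** If $f$ is a nonzero homogeneous polynomial of degree $k$ on $\mathbb R^m$ and $z$ is a centered isotropic Gaussian vector, then $\Pr[\operatorname{dist}(z,\{f=0\})\le t\|z\|]\le Ckmt$ (Bürgisser et al., 2008).

**(F2)** An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $f$ is $\ell$-Lipschitz on $SO(n)$ in the Frobenius norm, then under Haar measure $\Pr[f\ge\mathbb Ef+t]\le2e^{-cnt^2/\ell^2}$ (Vershynin, 2018, Section 5.2).

### A.1 Proof of Lemma 1

Let $W$ be the $d\times n$ matrix with columns $\sqrt{a_j/M}\,v_j$. Its columns span $V$, so it has rank $n$. We have
$$A=WW^\top,\qquad B=W\operatorname{diag}(a)W^\top,\qquad W^\top A^+W=I_n.$$
Hence $KW=W\operatorname{diag}(a)$. Also $K$ vanishes on $V^\perp$, since $A^+$ does.

In a separated instance the $a_j$ are distinct, so $K$ determines each $v_j$ up to sign. Two of these vectors are orthogonal exactly when they belong to the same client. Summing $\phi^{-1}(a_j)v_jv_j^\top$ over a group gives that client's $H_i$, which together with $w^*$ gives $F_i$. ∎

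We record two consequences. Write $A^{-1/2}=(A^+)^{1/2}$. The matrix $U=A^{-1/2}W$ has orthonormal columns $U_j$, and
$$A^{-1/2}BA^{-1/2}=U\operatorname{diag}(a)U^\top,\qquad v_j=\sqrt{M/a_j}\,A^{1/2}U_j.\tag{7}$$

Next, let $\mu$ be the smallest nonzero eigenvalue of $A$, which is also the smallest eigenvalue of $W^\top W$. Then $a_j/M=(W^\top W)_{jj}\ge\mu$. Equality would make the $j$th coordinate vector an eigenvector of $W^\top W$, so $v_j$ would be orthogonal to every other $v_k$. In a separated instance, therefore,
$$a_j>M\mu\quad\text{for all }j.\tag{8}$$

### A.2 Proof of Proposition 1

Let $h_1,\dots,h_n$ be the eigenvalues of the block-diagonal matrix with blocks $X_iX_i^\top$. The function
$$f(X)=\det(XX^\top)\prod_{j<k}(h_j-h_k)^2$$
is a homogeneous polynomial of degree $2n^2$, since the product is a discriminant. It is nonzero at a matrix with orthogonal rows of distinct positive lengths.

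Suppose that the least singular value of $X$, or some difference $|\sqrt{h_j}-\sqrt{h_k}|$, is at most $t$. Changing one singular value of $X$, or of one block $X_i$, then moves $X$ into $\{f=0\}$ at Frobenius distance at most $t$. We also have $\Pr[\|X\|_F\le t]\le\sqrt d\,t$. By (F1), with probability at least $1-p/2$, the least singular value and all these differences exceed $(p/d)^{O(1)}$.

By rotation invariance, eigenvectors of different clients span independent uniformly random lines. Thus $\Pr[|\langle v_j,v_k\rangle|\le t]\le C\sqrt d\,t$. With probability at least $1-p/2$, all these inner products exceed $(p/d)^{O(1)}$ in absolute value.

By (F2), $\|X\|\le3$ except with probability $e^{-d/2}$. On $[0,9]$ we have $\phi'\ge\eta_l\tau(1-9\eta_l\tau)=5/324$. Hence $|a_j-a_k|\ge\frac5{324}|h_j-h_k|$ and $A\succeq\frac5{324M}X^\top X$. This gives all three separation conditions. ∎

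### A.3 Proof of Lemma 2

The preceding proof shows that, for Lebesgue-almost every $X$, the $h_j$ are distinct and eigenvectors of different clients are not orthogonal. Since $\phi$ is injective, almost every dataset is separated.

**Reduction to three determinants.** Put $G_{kt}=\langle g_k,g_t\rangle$. Properties (a) and (b) follow if the Gram determinants
$$\det[G_{kt}]_{k,t<n}\qquad\text{and}\qquad\det[G_{kt}^2]_{k,t\in J}\tag{9}$$
are nonzero.

For (c), substitute $\alpha_t=x_t/\eta_t$ in (4). Constant sequences $x$ are solutions, so we may subtract one and assume $x_1=0$. The equations for $(k,t)=(0,1),(0,2),(1,2)$ become
$$\begin{pmatrix}\eta_1G_{01}&\eta_0G_{02}&0\\ \eta_2G_{02}&-\eta_0G_{02}&\eta_0G_{03}\\0&\eta_1G_{12}+\eta_2G_{22}&-\eta_1G_{13}\end{pmatrix}\begin{pmatrix}x_0\\x_2\\x_3\end{pmatrix}=0.$$
The determinant is $\eta_0\eta_1D_0$, where
$$D_0=G_{02}G_{13}(\eta_1G_{01}+\eta_2G_{02})-G_{01}G_{03}(\eta_1G_{12}+\eta_2G_{22}).$$
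Define $D_t$ by adding $t$ to every index. If all $D_t$ are nonzero, every solution $x$ is constant on each window of four consecutive indices, which gives (c).

**Removing the maximum.** Fix a finite *pattern* that specifies, for each round, which entry of the maximum in (2) is used. Run the recursion with this pattern, whether or not the chosen entry is the larger one.

We have $\Delta_i(w)=\psi(H_i)X_i^\top(X_iw-y_i)$ for the polynomial $\psi(h)=\phi(h)/h$. So all quantities in this run are rational functions of $(X,y)$, provided no denominator vanishes identically.

We show below that neither the denominators, nor the determinants (9), nor the $D_t$ vanish identically. Each is then nonzero almost everywhere. There are countably many patterns, sets $J$ and indices $t$, and every initial segment of the true run follows some pattern. The lemma follows.

**A test family.** Take $X$ diagonal, padded with zero columns. Then $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ on $V$, where $\lambda\in(0,1/M)^n$ is arbitrary. Choose $y$ so that $g_0=\theta(1,\dots,1)$ on $V$.

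Client updates have disjoint supports, so $s_t=M\|g_t\|^2$. Every step size is therefore at most $M/2$. Each coordinate of $g_t$ shrinks by a factor of at most two per round, and no denominator vanishes.

Let $\theta\to\infty$. Then $\eta_t\to\bar\eta_t\in\{1,M/2\}$, a value that depends on the pattern but not on $\lambda$. Moreover,
$$\theta^{-2}G_{kt}\to\sum_j\chi_k(\lambda_j)\chi_t(\lambda_j),\qquad \chi_t(x)=\prod_{l<t}(1-\bar\eta_lx).$$
After division by a power of $\theta$, each of our three quantities thus tends to a polynomial in $\lambda$. It suffices to show that these polynomials are nonzero, and for this we may evaluate them anywhere.

The limit of $\theta^{-2}G_{kt}$ has leading homogeneous part $c_kc_tm_{k+t}$, where $c_t\ne0$ is the leading coefficient of $\chi_t$ and $m_k=\sum_j\lambda_j^k$. Up to nonzero constants, the leading parts of the three polynomials are
$$\det[m_{k+t}]_{k,t<n},\qquad\det[m_{k+t}^2]_{k,t\in J},\qquad m_{2t+4}\big(m_{2t+2}^2-m_{2t+1}m_{2t+3}\big).$$
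Evaluate them at distinct primes $\lambda_1,\dots,\lambda_n$.

- The first is the square of a nonzero Vandermonde determinant.
- The second is the Gram determinant of the vectors $((\lambda_j\lambda_l)^t)_{j,l}$, $t\in J$. A linear dependence would give a nonzero polynomial with at most $N$ monomials and $N$ distinct positive roots $\lambda_j\lambda_l$. This contradicts Descartes' rule of signs.
- The third is negative by the strict Cauchy–Schwarz inequality, since $n\ge2$. ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $n\ge2$, we have $N\ge n+1$, so the server knows $g_0,\dots,g_n$. By Lemma 2(a), the vectors $z_0,\dots,z_{n-1}$ are a basis of $V$. Steps 1 and 2 therefore return $A$ and $w^*$. By Lemma 2(b), Step 3 returns $Q$. Finally $AQ=BA^+$, and Lemma 1 applies. ∎

**Proof of Theorem 2.** The observer takes a positive solution of (4). By Lemma 2(c), this gives $\eta_t/c$ and $cg_t$ for all $t<T$, with one unknown $c>0$. Let $J$ consist of $N$ rounds with the largest step sizes. They all extrapolate, so
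$$s_t=2\eta_t(\|g_t\|^2+\epsilon),\qquad t\in J.$$

If $\epsilon>0$, the smallest step size equals one. This determines $c$, and the observer runs Algorithm 1.

If $\epsilon=0$, the displayed formula applied to the rescaled values gives $cs_t$. On input $(cg_t,cs_t)$, Algorithm 1 computes $cA$, $w^*$ and $Q/c$. The product $K$ is unchanged, and so is the output.

It remains to show that infinitely many rounds extrapolate when $\epsilon=0$. Otherwise $g_t=(I-A)^{t-t_0}g_{t_0}$ for all $t\ge t_0$, for some $t_0$. These vectors span $V$ by Lemma 2(b), so $g_{t_0}$ has a nonzero component in the $\mu$-eigenspace of $A$. The eigenvalues of $A$ on $V$ lie in $(0,1)$. Hence $g_t/\|g_t\|$ converges to a unit vector $v$ with $Av=\mu v$. By (8),
$$\frac{s_t}{2\|g_t\|^2}\longrightarrow\frac{v^\top Bv}{2\mu^2}\ge\frac{(\min_ja_j)\,v^\top Av}{2\mu^2}>\frac M2\ge1.$$
So late rounds do extrapolate, a contradiction. ∎

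### A.5 Proofs of Theorem 3 and Corollary 1

Put $R'=R+17\sqrt d$. The attack uses only the rounds with $\|w^{(t)}\|\le R'$, which we call *kept*. For $f(w)=w^\top Hw+b^\top w+c$ with $H$ symmetric, write $\|f\|=\|H\|_F+\|b\|+|c|$. The next lemma follows the small-ball method (Mendelson, 2014; Simchowitz et al., 2018).

**Lemma 3.** *Let $\mathcal P$ be a fixed $m$-dimensional space of polynomials of degree at most two. After $O(m\log(\Lambda/p))$ rounds, with probability at least $1-p/2$, every $f\in\mathcal P$ satisfies*
$$\|f\|\le\Lambda^{O(1)}\max_{t\text{ kept}}|f(w^{(t)})|.$$

**Proof.** Fix $f$ with $\|f\|=1$ and $u$ with $\|u\|\le R$. Then
$$\nu^2:=\mathbb Ef(u+\sigma\xi)^2=2\sigma^4\|H\|_F^2+\sigma^2\|2Hu+b\|^2+\big(f(u)+\sigma^2\operatorname{tr}H\big)^2.$$
The three terms successively bound $\|H\|_F$, $\|b\|$ and $|c|$ by $\Lambda^{O(1)}\nu$. So $\nu\ge4\beta$ for some $\beta=\Lambda^{-O(1)}$ that does not depend on $f$ or $u$.

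Gaussian hypercontractivity gives $\mathbb Ef(u+\sigma\xi)^4\le81\nu^4$. By the Paley–Zygmund inequality, $|f(u+\sigma\xi)|\ge2\beta$ with probability at least $1/144$. By Markov's inequality, $\|\xi\|>17\sqrt d$ with probability at most $1/289$. Conditionally on the past, each round is therefore kept and has $|f(w^{(t)})|\ge2\beta$ with probability at least $1/288$. The probability that none of $T$ rounds does so is at most $e^{-T/288}$.

Take a union bound over a $(\beta/R'^2)$-net of the unit sphere of $\mathcal P$, of size at most $(3R'^2/\beta)^m$. On kept rounds, $|f(w)-f'(w)|\le R'^2\|f-f'\|$. Hence every unit $f$ has $|f(w^{(t)})|\ge\beta$ in some kept round. ∎

**Proof of Theorem 3.** Write $\approx$ for equality up to $\Lambda^{O(1)}\delta$. To *fit* a polynomial in $\mathcal P$, minimize the largest residual over kept rounds, which is a linear program. By Lemma 3, if the observations are within $\delta'$ of some $f\in\mathcal P$, the fit is within $\Lambda^{O(1)}\delta'$ of $f$.

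*Estimating $A$.* On the first half of the rounds, fit each coordinate of $\bar\Delta$ by an affine function, so $m=d+1$. This estimates $A$ and $Aw^*$. Symmetrize the matrix estimate and retain its $n$ largest eigenvalues to get $\hat A\approx A$, with range projector $\hat P$.

The nonzero eigenvalues of $A$ lie in $[\gamma,1]$. The Weyl and Davis–Kahan inequalities therefore give $\hat P\approx P$. The matrices $A+I-P$ and $\hat A+I-\hat P$ have spectra in $[\gamma/2,2]$. There the maps $x\mapsto x^{\pm1/2}$ are $\Lambda^{O(1)}$-Lipschitz, also as matrix functions in the Frobenius norm. Hence $\hat A^{\pm1/2}\approx A^{\pm1/2}$, and we obtain $w^*=A^+(Aw^*)$ to the same accuracy.

*Estimating $B$.* Condition on the first half. On the second half, fit $s$ by a polynomial of degree at most two in $\hat Pw$, so $m=\binom{n+2}{2}$. On kept rounds, $s(w)=s(Pw)\approx s(\hat Pw)$. The last function belongs to the fitted space and has quadratic part $\hat PB\hat P\approx B$. So the quadratic part $\hat B$ of the fit satisfies $\hat B\approx B$.

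*Separating the clients.* By (7), $\hat A^{-1/2}\hat B\hat A^{-1/2}\approx U\operatorname{diag}(a)U^\top$. The $a_j$ are at least $\gamma$ from each other and, by (8), from zero. Weyl and Davis–Kahan give each $a_j$ and $\pm U_j$, and then (7) gives $\pm v_j$, all to within $\Lambda^{O(1)}\delta$.

For $C$ large enough, the estimated inner products have error below $\gamma/2$. Thresholding their absolute values at $\gamma/2$ thus finds the correct groups. Summing $a_jv_jv_j^\top$ over each group estimates the $A_i$. ∎

**Proof of Corollary 1.** Local gradient descent is a $C^2$ map that fixes $w^*$. Hence
$$\Delta_i(w)=\phi(\nabla^2F_i(w^*))(w-w^*)+O(\|w-w^*\|^2).$$
Substitute $w=u+\sigma w'$, and divide $\bar\Delta$ by $\sigma$ and $s$ by $\sigma^2$. For $\|w'\|\le1+17\sqrt d$, the results agree up to $O(\sigma)$ with (1) for the minimizer $P(w^*-u)/\sigma$. The proof of Theorem 3 uses the error bound only on kept rounds. Apply it with radius and noise level one and with $\delta=O(\sigma)$, and then invert $\phi$. ∎

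### A.6 Proofs of Theorem 4 and Proposition 2

**Proof of Theorem 4.** We first check the family (5). Its matrices have rank $r$, linearly independent ranges and norm below one. Factoring $\phi^{-1}(A_i)=X_i^\top X_i$ and setting $y_i=X_iw^*$ gives data satisfying Assumption 1. By (7), the original instance corresponds to $\Pi_i=\sum_jU_jU_j^\top$, summed over the indices of client $i$.

Identify $V$ with $\mathbb R^n$. Write $\Pi_i=O\Pi_i^0O^\top$, where $\Pi^0$ is fixed and $O$ is Haar distributed on $SO(n)$. For a fixed $\hat\Pi$, put
$$f(O)=\frac1n\sum_i\operatorname{tr}(\hat\Pi_i\Pi_i)=\frac1n\Big\|\sum_i\hat\Pi_iO\Pi_i^0\Big\|_F^2.$$
The map $O\mapsto\sum_i\hat\Pi_iO\Pi_i^0$ is an orthogonal projection on the space of matrices, and $\|O\|_F=\sqrt n$. So $f$ is $(2/\sqrt n)$-Lipschitz. Since $\mathbb E\Pi_i=I/M$, we have $\mathbb Ef=1/M$. By (F3),
$$\Pr[f\ge1/M+t]\le2e^{-cn^2t^2}.$$
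Conditionally on its own randomness, the adversary has at most $2^m$ possible outputs. A union bound over these and the $M!$ permutations completes the proof. ∎

**Proof of Proposition 2.** Write $\Delta_i(w)=A_iw-b_i$. A client's objective corresponds to a point of
$$\mathcal M=\{(A_i,b_i):0\preceq A_i\prec I,\ \operatorname{rank}A_i=r,\ b_i\in\operatorname{range}A_i\}.$$
This is a connected analytic manifold of dimension $r(d+1)-\binom r2$. The map from data to $\mathcal M$ is a submersion, so it suffices to argue almost everywhere on $\mathcal M^M$. Put $b=\frac1M\sum_ib_i$.

(a) The first $T$ rounds are determined by $\Psi=(A,b,s_0,\dots,s_{T-1})$. The map $\Psi$ is semialgebraic, so outside a null set it is smooth with locally constant rank. Its components $(A,b)$ are constant on the family (5), which has dimension
$$\binom n2-M\binom r2=(1-1/M)\,n^2/2>T.$$
The differential of $\Psi$ therefore has a nonzero kernel. By the constant rank theorem, its fibers have positive dimension.

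(b) The functions $\bar\Delta$ and $s$ are determined by
$$\Psi=\Big(A,\ b,\ B,\ \sum_iA_ib_i,\ \sum_i\|b_i\|^2\Big),$$
which has $(d+1)(d+2)-1$ coordinates. Since $Mr\ge d+1+r$,
$$\dim\mathcal M^M\ge(d+1+r)\Big(d+1-\frac{r-1}2\Big)=(d+1)(d+2)+\frac{(r-1)(d+1-r)}2.$$
So the differential of $\Psi$ has a nonzero kernel everywhere.

Let $\pi_i$ be the projection onto client $i$. By analyticity and connectedness, $\Psi$ and each $(\Psi,\pi_i)$ attain their maximal ranks on an open set of full measure. By symmetry, the maximal rank of $(\Psi,\pi_i)$ does not depend on $i$. If it equalled that of $\Psi$, every kernel vector on this set would have zero component at every client, which is impossible.

Thus, for each $i$, the kernel vectors with zero $i$th component form a proper subspace of the kernel. Choose a kernel vector outside these $M$ subspaces. By the constant rank theorem, it is tangent to a curve in the fiber of $\Psi$. ∎

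### A.7 Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Put $e=w-w^*$. We have
$$2\langle e,\Delta_i\rangle=\|\Delta_i\|^2+\|e\|^2-\|w_i^{(\tau)}-w^*\|^2.$$
Telescoping the last two terms over the local steps gives
$$\langle e,\Delta_i\rangle=\frac12\|\Delta_i\|^2+\sum_{k<\tau}\Big(\eta_l\langle\nabla F_i(w_i^{(k)}),w_i^{(k)}-w^*\rangle-\frac{\eta_l^2}2\|\nabla F_i(w_i^{(k)})\|^2\Big).\tag{10}$$

(a) For least squares, $\langle\nabla F_i(x),x-w^*\rangle=2F_i(x)$. So (10) equals $q_i$, and $\bar q=e^\top Ae$. By induction, the whole run depends on the data only through $(A,w^*)$.

Since $A_i^2\preceq A_i$, we have $\|\bar\Delta\|^2\le s\le\bar q$. If $\bar\Delta\ne0$, it follows that
$$\eta_{\texttt{FedExP}}\le\eta_{\rm repaired}\le\bar q/\|\bar\Delta\|^2=\eta_{\rm opt}.$$
The function $\eta\mapsto\|e-\eta\bar\Delta\|^2$ decreases on $[0,\eta_{\rm opt}]$, which proves the comparison. If $\bar\Delta=0$, the two steps coincide.

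(b) Convexity and smoothness give
$$\langle\nabla F_i(x),x-w^*\rangle\ge F_i(x)+\|\nabla F_i(x)\|^2/(2L).$$
Put $\Sigma=\frac1M\sum_i\sum_{k<\tau}F_i(w_i^{(k)})$. Since $\eta_l\le1/L$, (10) gives $2\langle e,\bar\Delta\rangle\ge s+2\eta_l\Sigma$. By (6), the repaired step size satisfies
$$\eta\|\bar\Delta\|^2\le\max\{s,\bar q/2\}\le s+\eta_l\Sigma.$$
Hence $\|e-\eta\bar\Delta\|^2\le\|e\|^2-\eta\,\eta_l\Sigma$.

By convexity and $\|\nabla F_i\|^2\le2LF_i$, a local step multiplies $F_i$ by at least $1-2\eta_lL$. Thus $\Sigma\ge\tau(1-2\tau\eta_lL)F(w)\ge\frac23\tau F(w)$. Summing over rounds gives
$$\tfrac23\eta_l\tau\sum_{t<T}\eta_tF(w^{(t)})\le\|w^{(0)}-w^*\|^2,$$
and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 6.** Write $A_i=Z_i^\top Z_i$ and $\rho_i=Z_i(w-w^*)$, where $Z_i$ lies in
$$\mathcal Z=\{Z\in\mathbb R^{r\times d}:\operatorname{rank}Z=r,\ \|Z\|<1\}.$$
Then $\Delta_i=Z_i^\top\rho_i$ and $q_i=\|\rho_i\|^2$. The report is a $C^1$ function $f(Z,\rho)\ge0$ on $\mathcal Z\times\mathbb R^r$ with $f(Z,0)=0$. The set $\mathcal Z$ is open, and it is connected because $r<d$.

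Take $Z_1,Z_2\in\mathcal Z$ whose $2r$ rows are linearly independent, and any $\rho_1,\rho_2$. Since $Mr\le d$, these extend to an instance satisfying Assumption 1. Put $Y_i=(Z_i,\rho_i)$, and replace $Y_1,Y_2$ by
$$Y_1\cos\theta+Y_2\sin\theta,\qquad -Y_1\sin\theta+Y_2\cos\theta.$$
For small $\theta$ this is again a valid instance. It has the same $\sum_iZ_i^\top Z_i$ and $\sum_iZ_i^\top\rho_i$, hence the same $(A,w^*)$ and the same average report. Differentiating at $\theta=0$ gives
$$\langle\nabla f(Y_1),Y_2\rangle=\langle\nabla f(Y_2),Y_1\rangle.\tag{11}$$

Set $\rho_2=0$. Then $Y_2$ minimizes $f$, so the right side vanishes. Thus $\langle\nabla_Zf(Y_1),Z_2\rangle=0$ for a nonempty open set of $Z_2$, which forces $\nabla_Zf=0$. By connectedness, $f$ depends only on $\rho$.

Now (11) reads $\langle\nabla f(\rho_1),\rho_2\rangle=\langle\nabla f(\rho_2),\rho_1\rangle$. The right side is linear in $\rho_1$, so $\nabla f$ is linear and $f$ is a quadratic form. Finally, $(OZ,O\rho)$ describes the same objective as $(Z,\rho)$ for every orthogonal $r\times r$ matrix $O$. Hence $f$ is rotation invariant, and $f=c\|\rho\|^2=c\,q_i$ for a constant $c$. ∎
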